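# Frank-Wolfe with dual averaging for nonsmooth sums of functions: a nearly 1/k rate in linear memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a Frank-Wolfe method that minimizes any Lipschitz convex function over any compact convex set in $\mathbb R^d$ to accuracy $\epsilon$ with $\mathcal O(d\epsilon^{-1}\log\epsilon^{-1})$ first order and linear optimization calls. It stores a constant number of vectors. Earlier Frank-Wolfe methods for this class, like the subgradient method, have complexity of order $\epsilon^{-2}$. The method averages old oracle answers and replaces them at random times, chosen so that a Gibbs measure built from the duality gap is exactly invariant. The same dependence on $\epsilon$ holds for a sum of functions distributed over a network. For noisy subgradients, where such a rate is impossible, we show that unregularized dual averaging attains the affine invariant minimax rate up to a logarithm.

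## 1 Introduction

We study the problem
$$f^*=\min_{x\in\Omega}f(x),\qquad f(x)=\frac1m\sum_{i=1}^m f^i(x)\quad\text{or}\quad f(x)=\mathbb E_\xi[f(x,\xi)],\tag{1}$$
where the functions are convex and $\Omega\subset\mathbb R^d$ is compact and convex. The set is accessed through a linear optimization (LO) oracle, as in the Frank-Wolfe (FW) method [2].

Shah [1] combined FW with Nesterov's dual averaging [3] and studied stochastic, incremental and distributed FW variants for (1). His aim was a rate of $\mathcal O(1/k)$ with cheap iterations and few gradient evaluations. All of his results assume smoothness, and the stochastic one uses $k^2$ samples at step $k$. Dual averaging, however, was designed for nonsmooth functions, on which classical FW need not even converge [4]. We ask how much of the $1/k$ rate survives without smoothness if iterations must remain as cheap as those of FW. We show that the rate survives, up to a logarithm and one factor of the dimension.

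**Contributions:**

- Let $f$ be $L$-Lipschitz and let $\Omega$ have diameter $D$. Our main algorithm has error $\mathcal O\big(LD\,d\log(eT/d)/T\big)$ after $T$ oracle calls (Theorem 2). Its memory and its work per iteration are linear in $d$, and a logarithmic number of bits per coordinate suffices (Corollary 3). The bound improves on $\epsilon^{-2}$ once the relative accuracy $\epsilon$ is below about $1/d$. We know of no earlier bound of this order in linear memory, even when $\Omega$ is a Euclidean ball.

- A distributed version minimizes a sum of nonsmooth functions over a fixed network with $\tilde{\mathcal O}(d/\epsilon)$ oracle calls and messages per node (Theorem 4).

- For stochastic subgradients we analyze a simplified form of Shah's algorithm, with one LO call and at most one sample per step. Its last iterate has error $\tilde{\mathcal O}(V\sqrt{d/T})$, where $V$ is an affine invariant bound on the subgradients (Theorem 5). This is minimax optimal up to a logarithm, and so is its rate under heavy tails. No step size is tuned, and the conditioning of $\Omega$ enters only logarithmically. For smooth $f$, batches of size $k+1$ in place of $k^2$ give the rate $\tilde{\mathcal O}(\sqrt d/k)$.

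The first two results need exact function values, and they query $f$ slightly outside $\Omega$. We do not know whether $d/\epsilon$ is optimal in linear memory. No attempt is made to optimize constants.

**Related Work:** For nonsmooth $f$, Lan [5] obtained $\mathcal O(\sqrt d/\epsilon^2)$ LO calls by randomized smoothing and proved a lower bound of order $\min\{d,\epsilon^{-2}\}$. Thekumparampil et al. [6] and Asgari and Neely [7] obtained $\mathcal O(\epsilon^{-2})$ calls to both oracles, also with queries outside $\Omega$. This is optimal when $d\geq\epsilon^{-2}$. For saddle point problems, optimistic perturbed leaders [8] need order $1/\epsilon$ parallel rounds, but order $\epsilon^{-2}$ LO calls in total. The distributed methods of [13, 14] use order $\epsilon^{-2}$ subgradients per node.

Cutting plane methods converge linearly but store $d\times d$ matrices. Woodworth and Srebro [9] asked what is possible with less memory, and [10] showed that some loss in query complexity is unavoidable. Recursive cutting planes [11] beat the subgradient method in linear memory when $\epsilon\le d^{-\Omega(d)}$. For the *feasibility* problem with a separation oracle, Blanchard [12] proved that nearly linear memory forces $\epsilon^{-2+o(1)}$ queries at inverse polynomial accuracies, even with randomization. Corollary 3 shows that this barrier does not extend to minimization.

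For smooth stochastic problems, momentum FW uses $\mathcal O(\epsilon^{-3})$ samples [15]. This improves to $\mathcal O(\epsilon^{-2})$ with extra smoothness of the samples [16] or with Euclidean proximal subproblems [17]. The Euclidean bounds of [6, 7, 17] are dimension-free, and on well conditioned problems they are better than Theorem 5. However, the ratio $LD/V$ can be arbitrarily large.

Several of our ingredients are borrowed. FW was interpreted as a game in [18], and unregularized dual averaging is fictitious play in that game. Fictitious play has rate $1/t$ in continuous time [19] and has a Hamiltonian structure [20], but in discrete time it can be much slower [21, 22]. Reusing a perturbed oracle answer is the "lazy leader" idea of [23]. Balancing straight-line motion by random jumps is the principle of piecewise deterministic samplers [24, 25]. Their mixing rates [26] also suggest a speedup over diffusive methods, although we use no mixing estimate. Bounding an objective under a Gibbs measure by a volume computation is familiar from simulated annealing [27].

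In the stochastic part, discarding past observations by coin tosses is due to Li and Tewari [28]. They show that coins which are never redrawn can give linear regret against an adaptive opponent, so their regret bound does not apply here. Our substitute resembles the bias bounds of [29] and Jarzynski's identity [30].

## 2 Background

Throughout, $\|\cdot\|$ is the Euclidean norm and $x^*$ is a minimizer in (1).

### 2.1 Frank-Wolfe and dual averaging

An LO oracle for a compact set returns a point $\mathrm{LO}(a)$ of the set that minimizes $\langle a,\cdot\rangle$. Support functions are differentiable almost everywhere, so this point is unique for almost every $a$. All our queries have densities, and tie-breaking therefore plays no role. We fix a Borel selection.

FW updates $x\leftarrow(1-\alpha)x+\alpha w$ with $w=\mathrm{LO}(\nabla f(x))$. With dual averaging, the gradient is replaced by a weighted sum $G$ of past gradients. No proximal term is added.

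### 2.2 Skew-symmetric problems

The centralized and distributed problems will both be put in the following form.

**Assumption 1.** The sets $\Omega_1,\dots,\Omega_J$ are nonempty compact subsets of the unit ball of $\mathbb R^n$, with oracles $\mathrm{LO}_j$. The matrix $S\in\mathbb R^{Jn\times Jn}$ is skew-symmetric and its diagonal $n\times n$ blocks are zero. If every block of $w$ has norm at most $1$, then so does every block of $Sw$.

For $G=(G_1,\dots,G_J)$ and $z\in\prod_j\operatorname{conv}\Omega_j$, put
$$|G|=\sum_j\|G_j\|,\qquad \Psi(G)=\sum_j\max_{y\in\Omega_j}\langle-G_j,y\rangle,\qquad \operatorname{Gap}(z)=\Psi(Sz).$$
The function $\Psi$ is convex, positively homogeneous and $1$-Lipschitz for $|\cdot|$. Since $\langle z,Sz\rangle=0$, we have $0\le\operatorname{Gap}(z)\le J$.

For motivation, consider dual averaging in continuous time: $\dot G=Sw$ with $w_j=\mathrm{LO}_j(G_j)$. Formally, $\frac{d}{dt}\Psi(G)=-\langle w,Sw\rangle=0$, so the gap of the time average of $w$ decays like $1/t$. With finitely many oracle calls, $w$ is out of date and $\Psi(G)$ can drift upward. Our task is to remove this drift.

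### 2.3 Distributed algorithms

The network is a connected undirected graph with $m\geq2$ nodes, edge set $\mathcal E$ and maximum degree $\Delta$. Node $i$ can query $f^i$ and the LO oracle of $\Omega$. Let
$$\chi=\min_{0<|U|\le m/2}\frac{\#\{\text{edges leaving }U\}}{|U|}\le\Delta$$
be the edge expansion. For vectors $x^1,\dots,x^m$ with mean $\bar x$,
$$\sum_i\|x^i-\bar x\|\le\frac2\chi\sum_{\{i,i'\}\in\mathcal E}\|x^i-x^{i'}\|.\tag{2}$$
For scalars, integrating the definition of $\chi$ over level sets gives this with a median in place of the mean and with constant $1/\chi$. Passing to the mean costs a factor $2$. The vector case follows by projecting on a Gaussian direction and taking expectations.

## 3 The algorithms

### 3.1 Frank-Wolfe with dual averaging and random refreshes

We perturb queries using the symmetric density
$$\varphi(\eta)=Z^{-1}e^{-\sqrt{1+\|\eta\|^2}}\quad\text{on }\mathbb R^n,\qquad u(\eta):=-\nabla\log\varphi(\eta)=\frac{\eta}{\sqrt{1+\|\eta\|^2}}.$$
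It can be sampled in $\mathcal O(n)$ expected operations by rejection from the density proportional to $e^{-\|\eta\|}$. If $I=\int e^{-\|\eta\|}d\eta$, then $Z\ge I/e$. Hence, for $\eta\sim\varphi$,
$$\mathbb E\,e^{\|\eta\|/2}\le e2^n\le e^{2n},\qquad \mathbb E\|\eta\|\le4n.\tag{3}$$

Each block remembers its last query $a_j$ and the answer $w_j$. The worse $w_j$ performs against the current answers of the other blocks, the more likely it is to be replaced. A correction involving $u$ accounts for the movement of $G_j$ away from $a_j$.

---
**Algorithm 1: FW with dual averaging and random refreshes**

**Input:** $z_0\in\prod_j\operatorname{conv}\Omega_j$ and $t_0>0$.

**Initialize:** Draw $\zeta_j,\eta_j\sim\varphi$ independently for all $j$. Set $z=z_0$, $t=t_0$, $G=t_0Sz_0+\zeta$, $a_j=G_j+\eta_j$ and $w_j=\mathrm{LO}_j(a_j)$.

**For** $k=1,\dots,T$ **do:**

1. Choose $j$ uniformly at random and compute
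$$A_j=\big\langle (Sw)_j,\;w_j-u(a_j-G_j)\big\rangle\in[-2,2].$$
2. With probability $(2+A_j)/4$, refresh block $j$: draw $\eta\sim\varphi$ and set $a_j=G_j+\eta$, $w_j=\mathrm{LO}_j(a_j)$.
3. Draw an exponential variable $h$ of mean $1/(4J)$. Set $t\leftarrow t+h$, $\alpha=h/t$, and
$$G\leftarrow G+hSw,\qquad z\leftarrow(1-\alpha)z+\alpha w.$$

**end for**

---

Write $z_k,t_k,G^{(k)}$ for the values after iteration $k$. By induction,
$$G^{(k)}=\zeta+t_kSz_k.\tag{4}$$
For $T\ge n$ and $\delta\in(0,1)$, define
$$\ell=n\log(eT/n)+\log(1/\delta).\tag{5}$$

**Theorem 1.** *Under Assumption 1, with probability at least $1-3\delta$,*
$$\operatorname{Gap}(z_T)\le\frac{8J\,\big(t_0\operatorname{Gap}(z_0)+14J\ell\big)}{T}.$$

*Proof.* Let $H(G)=\mathbb E\,\Psi(G+\eta)$, where the blocks of $\eta$ are independent with density $\varphi$. By Jensen's inequality and (3),
$$\Psi\le H\le\Psi+4nJ.\tag{6}$$
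The function $H$ is continuously differentiable, with $\nabla H=-\bar w$, where $\bar w_j=\mathbb E\,\mathrm{LO}_j(G_j+\eta_j)$. The pair $(G,a)$ evolves as a Markov chain, since $w$ is a function of $a$. Define
$$\pi(G,a)=e^{-H(G)}\prod_j\varphi(a_j-G_j).$$
This function need not be integrable.

*Claim: The measure with density $\pi$ is invariant under one iteration.*

Let $v=Sw$, which depends only on $a$. Write $u_j=u(a_j-G_j)$ and $\dot\pi=\langle v,\nabla_G\pi\rangle$. Since $\langle v,w\rangle=0$,
$$\frac{\dot\pi}{\pi}=\sum_j\langle v_j,\bar w_j+u_j\rangle=\sum_j(\bar A_j-A_j),\qquad \bar A_j:=\langle v_j,\bar w_j\rangle.\tag{7}$$
The diagonal blocks of $S$ vanish, so $v_j$ does not depend on $a_j$. Also $\int u\varphi=0$. It follows that
$$\int A_j\,\varphi(a_j-G_j)\,da_j=\bar A_j.$$

Apply Steps 1 and 2 to $\pi$. At a point $(G,a)$, refreshes of block $j$ remove density $\pi(2+A_j)/(4J)$. By the last display, they add density $\pi(2+\bar A_j)/(4J)$. Summing over $j$ and using (7), the resulting density is
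$$\pi+\frac{\dot\pi}{4J}.$$

Step 3 leaves $a$ fixed and translates $G$ by $hv$. The density after this step is therefore
$$\int_0^\infty e^{-4Jh}\,(4J\pi+\dot\pi)(G-hv,a)\,dh=-\int_0^\infty\frac{d}{dh}\Big[e^{-4Jh}\pi(G-hv,a)\Big]dh=\pi(G,a).$$
The boundary term at infinity vanishes because (7) gives $|\dot\pi/\pi|\le2J$. This proves the claim.

The initial density of $(G,a)$, divided by $\pi$, equals $e^{H(G)}\prod_j\varphi(\zeta_j)$ with $\zeta=G-t_0Sz_0$. By (6),
$$H(G)\le t_0\operatorname{Gap}(z_0)+|\zeta|+4nJ,$$
while $\prod_j\varphi(\zeta_j)\le(e/I)^Je^{-|\zeta|}$. So the initial density is at most $C_0\pi$, where
$$C_0=I^{-J}\exp\big(t_0\operatorname{Gap}(z_0)+5nJ\big).$$
Markov kernels preserve inequalities between measures. By the claim, the density after $T$ iterations is also at most $C_0\pi$. Integrating out $a$, the density of $G^{(T)}$ is at most $C_0e^{-H}$. With $R=T/n\geq1$, this gives
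$$\mathbb E\exp\Big(H(G^{(T)})-\frac{|G^{(T)}|}{R}\Big)\le C_0\int e^{-|G|/R}dG=C_0(R^nI)^J.$$
By Markov's inequality, applied here and to (3), each of the following bounds fails with probability at most $\delta$:
$$H(G^{(T)})\le t_0\operatorname{Gap}(z_0)+nJ(5+\log R)+\log\frac1\delta+\frac{|G^{(T)}|}R,$$
$$|\zeta|\le4nJ+2\log\frac1\delta.$$
From (4) and (6), we have $t_T\operatorname{Gap}(z_T)\le H(G^{(T)})+|\zeta|$ and $|G^{(T)}|\le|\zeta|+Jt_T$. When both bounds hold, we obtain
$$\operatorname{Gap}(z_T)\le\frac{t_0\operatorname{Gap}(z_0)+13J\ell}{t_T}+\frac{Jn}{T}.\tag{8}$$

If $T<6\ell$, the theorem follows from $\operatorname{Gap}\le J$. Otherwise, note that $4J(t_T-t_0)$ is a sum of $T$ independent standard exponential variables. Hence
$$\mathbb P\big(t_T<T/(8J)\big)\le e^{T/2}2^{-T}\le e^{-T/6}\le\delta.$$
Substituting $t_T\ge T/(8J)$ in (8) completes the proof. $\square$

### 3.2 Minimizing a nonsmooth function

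A first order call at $y$ returns $f(y)$ and some $g\in\partial f(y)$. We apply Algorithm 1 with two blocks. One holds a point of $\Omega$, and the other holds a linearization of $f$.

**Theorem 2.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-Lipschitz. Let $\Omega$ be compact and convex with diameter at most $D$, and let $x_0\in\Omega$. Take $T\ge d+3$, and define $\ell$ by (5) with $n=d+1$. The instance of Algorithm 1 described below makes at most $T+3$ first order and LO calls in total. It stores $\mathcal O(d)$ numbers and uses $\mathcal O(d)$ expected operations per iteration. With probability at least $1-4\delta$, it returns $x_T\in\Omega$ and an affine function $c_T\le f$ such that*
$$f(x_T)-f^*\le f(x_T)-\min_\Omega c_T\le 14400\,\frac{LD\,\ell}{T}.$$

*Proof.* After translating and rescaling, assume $x_0=0$, $f(0)=0$ and $L=D=1$. Identify $c\in\mathbb R^{d+1}$ with the affine function $c(x)=\langle c,(x,1)\rangle$. Let
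$$\mathcal C=\big\{(g,\;f(y)-\langle g,y\rangle):\ \|y\|\le2,\ g\in\partial f(y)\big\}.$$
This set is compact, and its elements are minorants of $f$ with norm at most $\sqrt{17}<5$. Assumption 1 holds with $J=2$ and
$$\Omega_1=\tfrac15(\Omega\times\{1\}),\qquad\Omega_2=\tfrac15\mathcal C,\qquad S(w_1,w_2)=(w_2,-w_1).$$
For $z=\frac15((x,1),c)$ with $x\in\Omega$ and $c\in\operatorname{conv}\mathcal C$, we have $\max_{c'\in\mathcal C}c'(x)=f(x)$. Therefore
$$25\operatorname{Gap}(z)=f(x)-\min_\Omega c\ \ge\ f(x)-f^*.\tag{9}$$
Let $z_0$ consist of the point $0$ and a linearization at $0$, and take $t_0=180\ell$. Then $\operatorname{Gap}(z_0)\le1/25$, so $t_0\operatorname{Gap}(z_0)\le8\ell$. Theorem 1 and (9) give the stated bound with probability at least $1-3\delta$, since $25\cdot16\cdot36=14400$.

It remains to implement the oracles. One LO call for $\Omega$ evaluates $\mathrm{LO}_1$. For $\mathrm{LO}_2$, write the query as $a_2=-(X,s)$. If
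$$s>0\quad\text{and}\quad\|X\|\le2s,\tag{10}$$
then the linearization at $X/s$ lies in $\mathcal C$ and maximizes $\langle(X,s),c\rangle=s\,c(X/s)$. In that case one first order call evaluates $\mathrm{LO}_2$. If (10) ever fails, we stop and return $x_0$.

At most $T+2J\le2T$ vectors are drawn from $\varphi$. Since $\ell\ge n$ and $\ell\ge\log(2T/\delta)$, (3) gives
$$\mathbb P(\|\eta\|>6\ell)\le e^{2n-3\ell}\le\delta/(2T).$$
Thus, with probability at least $1-\delta$, all of these vectors have norm at most $6\ell$. On this event, (4) shows that every query to block 2 satisfies
$$(X,s)=\tfrac t5(x,1)-\zeta_2-\eta,\qquad \|x\|\le 1,\qquad\|\zeta_2+\eta\|\le12\ell\le t/15.$$
Hence $s\ge2t/15$ and $\|X\|\le4t/15$, so (10) holds throughout. $\square$

Counting stored real numbers could hide a large memory in their digits. The next result rules this out. As in [9, 10], we charge for the bits carried from one oracle call to the next. Temporary computation and fresh randomness are free.

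**Corollary 3.** *For the normalized problem above, with $T\ge\ell$, the method can be run with $\mathcal O(d\log(T/\delta))$ bits. Its output then lies within $1/T$ of $x_T$, except with an additional probability $\delta$.*

*In particular, a $1$-Lipschitz convex function with $f(0)=0$ can be minimized over the unit ball to accuracy $\epsilon\le1/2$, with probability $9/10$, using*
$$\mathcal O\big(d\log(d/\epsilon)\big)\ \text{bits}\qquad\text{and}\qquad\mathcal O\big(d\,\epsilon^{-1}\log(1/\epsilon)\big)\ \text{queries}.$$

*Proof.* Store $G,a,w,tz$ and $t$, rounding coordinates toward zero with Euclidean error at most $\vartheta$ per block. A new query is sent to the oracle before it is rounded. Couple this run to an exact run with the same $\zeta$, the same block indices and the same variables $h$.

Suppose the two runs have made identical queries through iteration $k$. Then their stored $a_j$ and $w_j$ differ by at most $\vartheta$, and their $G$, $tz$ and $t$ differ by $\mathcal O(e_k)$, where $e_k=\vartheta(1+k+t_k)$. Note that $\mathbb E\,e_k=\mathcal O(\vartheta T)$.

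Because $u$ is bounded and $1$-Lipschitz, the next refresh probabilities differ by $\mathcal O(e_k)$. Because $\|\nabla\varphi\|\le\varphi$, the laws of the next queries differ by $\mathcal O(e_k)$ in total variation. The same holds for the two initial random queries. Maximal couplings therefore keep all queries identical, except with probability $\mathcal O(\vartheta T^2)$. When they are identical, the outputs differ by $\mathcal O(e_T/t_T)=\mathcal O(\vartheta T)$.

Take $\vartheta$ to be a small constant times $\delta/T^2$. By (3) and Markov's inequality, all stored numbers have size $\mathcal O(T^2/\delta)$, except with probability $\delta/2$. Since $n\le T$, each needs $\mathcal O(\log(T/\delta))$ bits. For the last statement, take $\delta=1/50$, let $T$ be a large constant times $d\epsilon^{-1}\log(1/\epsilon)$, and project the output onto the ball. $\square$

### 3.3 Dual averaging over a network

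Now let $f=\frac1m\sum_if^i$, with each $f^i$ convex and $L$-Lipschitz on $\mathbb R^d$. Normalize as before, with $f^i(0)=0$ for all $i$.

Node $i$ holds a block $p^i\in\frac15(\Omega\times\{1\})$ and a block $q^i\in\frac15\mathcal C^i$, where $\mathcal C^i$ is the set $\mathcal C$ for $f^i$. Each edge $e$ has a block $s^e\in\frac15\{(y,0):\|y\|\le1\}$, stored at one of its endpoints. The LO oracle of an edge block is explicit. Thus $J=2m+|\mathcal E|$.

Let $(b_{ei})$ be an oriented incidence matrix of the graph, and put $\rho=4/\chi$ and $M=1+2\rho\Delta$. Define $S$ by giving its components in the blocks $p^i$, $q^i$ and $s^e$, respectively:
$$\frac1M\Big(q^i+\rho\sum_eb_{ei}s^e\Big),\qquad-\frac{p^i}{M},\qquad-\frac\rho M\sum_ib_{ei}p^i.$$
This satisfies Assumption 1. We start with the point $0$ and a linearization at $0$ at every node, with $s^e=0$ on every edge, and with $t_0=180M\ell$.

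Algorithm 1 can then be run locally. Give each block an independent Poisson clock of rate $4$, whose rings trigger its refresh test. Between rings, all sums change linearly in time. The vector $(Sw)_j$ involves only adjacent blocks, so a block sends messages only when it is refreshed. We assume a common time and instantaneous messages. Each node stores $\mathcal O(\Delta d)$ numbers.

**Theorem 4.** *Run $T=JK\geq d+1$ iterations, where $K\ge2$. In expectation, each node makes $\mathcal O(K)$ oracle calls and sends $\mathcal O(\Delta K)$ vectors. With probability at least $1-4\delta$, the local iterates $x^i\in\Omega$ and their mean $\bar x$ satisfy, in the original units,*
$$f(\bar x)-f^*+\frac Lm\sum_i\|x^i-\bar x\|\le C\,\frac{\Delta^2}{\chi}\cdot\frac{LD\,\ell}{K},$$
*where $C$ is an absolute constant and $\ell$ is given by (5) with $n=d+1$.*

*Proof.* Each block is selected $K$ times in expectation, which gives the counts. A query for a linearization at node $i$ has the form $(X,s)=\frac{t}{5M}(x^i,1)-\zeta_j-\eta$, and $t/M\ge180\ell$. As in Theorem 2, (10) therefore holds throughout with probability at least $1-\delta$.

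Let $\frac15(x^i,1)$, $\frac15c^i$ and $\frac15(y^e,0)$ be the blocks of $z$. Then
$$25M\operatorname{Gap}(z)=\sum_if^i(x^i)+\rho\sum_{\{i,i'\}\in\mathcal E}\|x^i-x^{i'}\|-\min_{\tilde x\in\Omega^m}\Big[\sum_ic^i(\tilde x^i)+\rho\sum_{e,i}b_{ei}\langle y^e,\tilde x^i\rangle\Big].$$
Choosing $\tilde x^i=x^*$ for all $i$ shows that the minimum is at most $mf^*$. Using $f^i(x^i)\ge f^i(\bar x)-\|x^i-\bar x\|$ and (2), we get
$$25M\operatorname{Gap}(z)\ge m\big(f(\bar x)-f^*\big)+\sum_i\|x^i-\bar x\|.$$
At the initial point, $25M\operatorname{Gap}(z_0)\le m$, so $t_0\operatorname{Gap}(z_0)\le4J\ell$. By Theorem 1, the normalized quantity in the statement is at most
$$\frac{25M}{m}\cdot\frac{8J\cdot18J\ell}{JK}=3600\,M\,\frac Jm\,\frac\ell K.$$
Finally, $M\le9\Delta/\chi$ and $J/m\le5\Delta/2$. $\square$

### 3.4 Frank-Wolfe with stochastic dual averaging

With noisy subgradients the $1/T$ rate is impossible. A volume argument still gives the best achievable rate up to a logarithm, and for a simpler algorithm.

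Assume that $\Omega$ has nonempty interior and that $f$ is convex and continuous on $\Omega$. Only feasible points will be queried. We measure subgradients in the affine invariant norm
$$\|g\|_\Omega=\max_{x,y\in\Omega}\langle g,x-y\rangle.$$

**Assumption 2.** The oracle $g(x,\xi)$ is jointly measurable, and $f'(x):=\mathbb E\,g(x,\xi)$ is a subgradient of $f$ at $x$. For some $r\in(1,2]$, we have $\mathbb E\|g(x,\xi)\|_\Omega^r\le V^r$ on $\Omega$. With $\Gamma=\{G:\|G\|_\Omega\le V\}$, the starting pair $(x_0,G_0)\in\Omega\times\Gamma$ is random, with density at most $\kappa^d/(\operatorname{vol}\Omega\operatorname{vol}\Gamma)$.

For example, draw $x_0$ uniformly from a ball of radius $r_0$ inside $\Omega$. Independently, draw $G_0$ uniformly from the ball of radius $V_0/D$ about the origin, for any $0<V_0\le V$. Then $\kappa=(D/r_0)^2V/V_0$ is admissible. Only $\log\kappa$ enters the bounds, so very crude choices suffice.

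---
**Algorithm 2: Stochastic FW with dual averaging and coin tosses**

**Input:** Batch sizes $p_k\ge1$.

**Initialize:** Draw $(x_0,G_0)$ as in Assumption 2.

**For** $k=1,2,\dots$ **do:**

1. Compute $w_k=\mathrm{LO}(G_{k-1})$.
2. Set $x_k=(1-\alpha_k)x_{k-1}+\alpha_kw_k$, where $\alpha_k=2/(k+2)$.
3. Toss a fair coin $\theta_k\in\{0,1\}$. Set $G_k=G_{k-1}+(k+1)\theta_kg_k$, where $g_k$ is the mean of $p_k$ fresh samples $g(x_k,\xi)$.

**end for**

---

This differs from Algorithm 3 of [1] in the random start, the coin, and the use of $x_k$ in place of an extrapolated point. Put
$$\beta_k=k+1,\qquad B_k=\frac{(k+1)(k+2)}2,\qquad\Lambda=d\log(e\kappa B_T^2),$$
so that $\alpha_k=\beta_k/B_k$ and $\Lambda\geq1$.

**Theorem 5.** *Under Assumption 2, the following hold for every $T\ge1$.*

*(i) For any batch sizes, and in particular for $p_k=1$,*
$$\mathbb Ef(x_T)-f^*\le18\,V(\Lambda/T)^{1-1/r}.$$

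*(ii) Suppose also that $f'=\nabla f$ is $L_1$-Lipschitz and that $\mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2$. If $p_k=k+1$, then*
$$\mathbb Ef(x_T)-f^*\le\frac{8V+8L_1D^2+9\sigma D\sqrt\Lambda}{T}.$$

*Proof.* Let $Y_k=(B_kx_k,G_k)$, and let $\omega_k$ consist of the coin and samples of step $k$. Although $Y_k$ depends on $\omega_k$, the following claim shows that this dependence causes little total bias.

*Claim: Let $\psi_k(y,\omega)$ be measurable. Suppose that $\mathbb E\psi_k(y,\omega_k)=0$ and $\mathbb E|\psi_k(y,\omega_k)|^r\le s_k^r$ for every fixed $y$, and that $\mathbb E|\psi_k(Y_k,\omega_k)|^r\le s_k^r$. Then*
$$\mathbb E\sum_{k=1}^T\psi_k(Y_k,\omega_k)\le3\Lambda^{1-1/r}\Big(\sum_{k=1}^Ts_k^r\Big)^{1/r}.\tag{11}$$

Extend $g$ and $f'$ by zero outside $\Omega$. For fixed $\omega_k$, the map $\Phi:Y_{k-1}\mapsto Y_k$ is the composition of the two shears
$$(X,G)\mapsto(X+\beta_k\mathrm{LO}(G),\,G),\qquad(X,G)\mapsto\big(X,\,G+\beta_k\theta_kg_k(X/B_k)\big).$$
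Here $g_k(\cdot)$ is the batch mean as a function of the query point. Both shears are bijections, and they preserve Lebesgue measure by Fubini's theorem. Continuity is not needed.

For all real $z$, we have $e^{z-|z|^r}\le1+z+|z|^r$. When $|z|\le1$, this follows from $e^z\le1+z+z^2$. When $|z|>1$, the left side is at most $1$ and the right side is at least $1$. So for $\lambda>0$, the function
$$E_k=\exp\big(\lambda\psi_k-|\lambda\psi_k|^r-(\lambda s_k)^r\big)$$
satisfies $\mathbb E\,E_k(y,\omega_k)\le1$ for each fixed $y$.

Define the measures $\nu_k(U)=\mathbb E\big[\mathbf 1_U(Y_k)\prod_{i\le k}E_i(Y_i,\omega_i)\big]$, and let $C_1=\kappa^d/(\operatorname{vol}\Omega\operatorname{vol}\Gamma)$. We have $\nu_0\le C_1\operatorname{vol}$. If $\nu_{k-1}\le C_1\operatorname{vol}$, then independence of $\omega_k$ and a change of variables give
$$\nu_k(U)=\mathbb E\int\mathbf 1_U(\Phi y)E_k(\Phi y,\omega_k)\,\nu_{k-1}(dy)\le C_1\,\mathbb E\int_UE_k(y,\omega_k)\,dy\le C_1\operatorname{vol}U.$$
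Hence $\nu_T\le C_1\operatorname{vol}$. Since $\nu_T$ is supported on $B_T\Omega\times\mathbb R^d$,
$$\mathbb E\Big[e^{-d\|G_T\|_\Omega/(B_TV)}\prod_{k\le T}E_k(Y_k,\omega_k)\Big]\le C_1\,B_T^d\operatorname{vol}\Omega\cdot d!\,(B_T/d)^d\operatorname{vol}\Gamma\le(\kappa B_T^2)^d.$$
Now apply Jensen's inequality and use $\mathbb E\|G_T\|_\Omega\le B_TV$. This gives
$$\lambda\,\mathbb E\sum_k\psi_k(Y_k,\omega_k)\le\Lambda+2\lambda^r\sum_ks_k^r.$$
Taking $\lambda^r=\Lambda/\sum_ks_k^r$ proves the claim. Only the first moment bound on the oracle was used, so (11) may be applied with any exponent in $(1,2]$.

Next, put
$$v_k=\langle f'(x_k),w_k-x^*\rangle,\qquad u_k=\langle f'(x_k),w_{k+1}-x^*\rangle,\qquad\hat u_k=\langle g_k,w_{k+1}-x^*\rangle.$$
We use two standard inequalities (see [31] and [23], respectively). First, $B_{k-1}(x_k-x_{k-1})=\beta_k(w_k-x_k)$, so convexity gives $B_kf(x_k)-B_{k-1}f(x_{k-1})-\beta_kf^*\le\beta_kv_k$. Summing, and using $f(x_0)-f^*\le V$, we obtain
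$$B_T\big(\mathbb Ef(x_T)-f^*\big)\le V+W,\qquad W:=\mathbb E\sum_{k=1}^T\beta_kv_k.\tag{12}$$
Second, the numbers $m_k=\min_{w\in\Omega}\langle G_k,w-x^*\rangle$ satisfy $m_k\ge m_{k-1}+\beta_k\theta_k\hat u_k$, with $m_0\ge-V$ and $m_T\le0$. Thus
$$\sum_{k=1}^T\beta_k\theta_k\hat u_k\le V.\tag{13}$$
Finally, $\theta_k$ is independent of $v_k$, and $u_k=v_k$ when $\theta_k=0$. Therefore
$$\mathbb E[(1-\theta_k)u_k]=\tfrac12\mathbb Ev_k.\tag{14}$$

(i) The quantity $\psi_k=\beta_k[(1-\theta_k)u_k-\theta_k\hat u_k]$ is a function of $(Y_k,\omega_k)$, because $Y_k$ determines $x_k$ and $w_{k+1}$. It satisfies the hypotheses of the claim with $s_k=\beta_kV$. By (14), (13) and (11),
$$W\le2V+2\,\mathbb E\sum_k\psi_k\le2V+6V\Lambda^{1-1/r}(T+1)T^{1/r}.$$
By (12), the expected error is at most $6V/T^2+12V(\Lambda/T)^{1-1/r}$, which proves (i).

(ii) Smoothness gives $v_k\le u_{k-1}+L_1D^2\alpha_k$. Since $\beta_k=\beta_{k-1}+1$, $|u_k|\le V$ and $\beta_k\alpha_k\le2$,
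$$W\le\mathbb E\sum_{k=1}^T\beta_ku_k+2V(T+1)+2L_1D^2T.$$
Let $\psi_k=\beta_k\theta_k(u_k-\hat u_k)$. By (13) and (14),
$$\mathbb E\sum_k\beta_ku_k\le\tfrac12W+V+\mathbb E\sum_k\psi_k.$$
The claim applies with exponent $2$ and $s_k^2=\beta_k^2\sigma^2D^2/p_k$, so $\mathbb E\sum_k\psi_k\le3\sigma D\sqrt{\Lambda B_T}$. Combining these bounds,
$$V+W\le V(4T+7)+4L_1D^2T+6\sigma D\sqrt{\Lambda B_T}.$$
Dividing by $B_T$ and using (12) proves (ii). $\square$

**Remark 6.** Up to the logarithm in $\Lambda$, no algorithm can improve on (i). The argument is of a classical type [32]. Let $\Omega=[-\frac12,\frac12]^d$, $T\ge d$ and $\gamma=d/(2T)$, and draw $\tau$ uniformly from $\{\pm1\}^d$. For each $j$, let the oracle return $V\gamma^{-1/r}\tau_je_j$ with probability $\gamma/d$. Otherwise it returns $0$. The moment bound of Assumption 2 holds, $f$ is linear, and
$$f(x)-f^*=\frac{V\gamma^{1-1/r}}{d}\sum_j\Big(\tau_jx_j+\frac12\Big).$$
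After $T$ samples, each $\tau_j$ is still unseen with probability at least $1/2$. On that event, the $j$-th summand has conditional mean $1/2$. All summands are nonnegative on $\Omega$. So for every algorithm there is a $\tau$ on which its expected error is at least $\frac V4\big(\frac d{2T}\big)^{1-1/r}$.
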